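# How Often Must a Bootstrap Fail? Minimax Cumulative Error for Finite-Dimensional Convex Regularized Estimators

Claude

*Autonomous unpublished manuscript*

We determine how much of the bootstrap's nonuniformity for regularized estimators is unavoidable. The setting is that of Li (2021): a parameter of fixed dimension, an asymptotically quadratic loss, and a convex penalty of order $n^{-1/2}$. We take the penalty to be Lipschitz, and we allow convex constraints that the true parameter satisfies. Li's proximal bootstrap is consistent at each fixed distribution. It is not uniformly consistent, because even for the scalar lasso no estimator of the sampling distribution is (Leeb and Pötscher 2006, Pötscher and Leeb 2009). That impossibility argument, however, picks a new parameter for every sample size. It leaves open at how many sample sizes a *single* distribution can defeat a bootstrap.

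We therefore add the squared errors of the bootstrap distribution over $n\le N$, with weights $1/n$, and then take the worst case over distributions. A procedure that always fails has cumulative error of order $\log N$. Under uniform counterparts of Li's regularity conditions, we prove three results.

1. With scaling sequence $\alpha_n\asymp\sqrt{(\log n)/n}$, the proximal bootstrap has cumulative error $O(\log\log N)$, uniformly over distributions and penalties. For the scalar lasso, no sequence with $\sqrt n\alpha_n$ nondecreasing has a better order, and the powers of $n$ in Li's simulations give order $\log N$.
2. A recentered proximal bootstrap has cumulative error $O(\log\log\log N)$. If the penalty has a kink and the model contains a regular parametric family, no estimator has a better order.
3. For the lasso, the group lasso, the nuclear norm, and all polyhedral penalties and constraints, we find the exact minimax constant over such a family. The same recentered bootstrap attains it.

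Earlier consistency results for these bootstraps are pointwise or keep the nonzero coefficients away from zero (Chatterjee and Lahiri 2011; Das, Chatterjee, and Lahiri 2019; Hong and Li 2020). Ewald and Schneider (2018) and Li (2025) obtain uniformly valid confidence sets from worst-case critical values, without estimating the sampling distribution. To our knowledge, ours are the first accuracy guarantees for these bootstraps that hold uniformly over all parameter values.

Several ideas come from elsewhere. Van Erven, Grünwald, and de Rooij (2012) use cumulative risk to reconcile consistency and efficiency in model selection; see also van der Pas and Grünwald (2018). Tuning at the rates $\sqrt{\log n}$ and $\sqrt{\log\log n}$ is familiar from Hannan and Quinn (1979) and Andrews and Soares (2010). Our upper bounds pair a monotone quantity with a comparison of two centers, as in the quantitative stratification of Cheeger and Naber (2013). Our lower bound iterates a change of measure of the kind used by Brown and Low (1996).

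Section I gives the two properties of proximal mappings behind the results. Section II defines the procedures and states the theorems, and Section III concludes. The Appendix checks the assumptions in examples and gives the proofs.

## I. Proximal Mappings at Different Scales

Let $r$ be a closed convex function that is subdifferentiable on its domain $\mathcal B\subseteq\mathbb R^d$. For $b\in\mathcal B$ and $t>0$, put

$$r_{b,t}(h)=\frac{r(b+th)-r(b)}{t},\qquad r_{b,0}(h)=\sup_{g\in\partial r(b)}g'h .$$

For positive definite $H$ and $t\ge0$, write $\|h\|_H^2=h'Hh$ and

$$V_H(b,t,w)=\min_h\Big\{r_{b,t}(h)+w'h+\tfrac12\|h\|_H^2\Big\}.$$

Let $J_H(b,t,w)$ be the minimizer. We drop $H$ when it is clear. With $prox_{H,f}(z)=\arg\min_\beta\{f(\beta)+\frac12\|\beta-z\|_H^2\}$, we have

$$b+tJ_H(b,t,w)=prox_{H,tr}(b-tH^{-1}w),\qquad t>0.$$

The first property is that the optimal value controls changes of scale:

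$$\tfrac12\|J(b,t,w)-J(b,s,w)\|_H^2\le V(b,t,w)-V(b,s,w),\qquad 0\le s\le t. \tag{1}$$

Since $V$ is bounded in $t$, the map $J$ can change appreciably only a bounded number of times as the scale varies. Where the changes occur depends on $b$. For a Lipschitz penalty, the bound on their number does not.

The second property is that changes of scale control changes of center. For $b,c\in\mathcal B$ and $a>0$, let $\Delta_b(w)=J(b,2a,w)-J(b,a,w)$ and $z=H(c-b)/(2a)$. Then

$$J(c,2a,w)-J(b,2a,w)=\Delta_b(w-z)-\Delta_c(w+z). \tag{2}$$

Two nearby centers that are both insensitive to scale thus generate almost the same map. This lets us replace the true parameter by a point that is many standard errors away from it.

## II. Cumulative Error of the Proximal Bootstrap

### A. *Notation*

The data are i.i.d. from some $P$ in a class $\mathcal P$, with parameter $\beta_0=\beta_0(P)\in\mathcal B$. Write $t_n=n^{-1/2}$ and $\ell_N=\log\log\log N$. The estimator is

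$$\hat\beta_n\in\arg\min_\beta\{\hat Q_n(\beta)+t_n r(\beta)\}.$$

Thus Li's penalty level $\lambda_n$ is held constant and absorbed into $r$. Let $\mathcal L_n(P)$ be the law of $\sqrt n(\hat\beta_n-\beta_0)$. We compare laws by

$$\rho(\mu,\nu)=\inf\big\{\big(E[\|X-Y\|^2\wedge1]\big)^{1/2}:X\sim\mu,\ Y\sim\nu\big\},$$

a metric for weak convergence that is bounded by one. For estimators $\hat\nu_n$ of $\mathcal L_n(P)$, define the error and the cumulative error

$$e_n(P)=E_P\,\rho^2(\hat\nu_n,\mathcal L_n(P)),\qquad R_N(P)=\sum_{n\le N}\frac{e_n(P)}{n}.$$

Every doubling of the sample size receives about the same weight. The sample sizes with $e_n(P)>x$ have weight at most $R_N(P)/x$, out of a total of about $\log N$.

Let $H=H(P)$ be the population Hessian and $\Sigma=\Sigma(P)$ the variance of the score. Write $\mu_{b,t}$ for the law of $J_H(b,t,W)$ with $W\sim N(0,\Sigma)$. The pointwise limit in Li's theorem is $\mu_{\beta_0,0}$.

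### B. *Two Bootstrap Procedures*

Let $\bar H_n$ be a positive definite estimate of $H$. Let $W_n^*=\sqrt n(\hat l_n^*(\hat\beta_n)-\hat l_n(\hat\beta_n))$, where $\hat l_n$ is a subgradient of $\hat Q_n$ and $\hat l_n^*$ is its resampled version.

The *proximal bootstrap* of Li (2021), started at $\hat\beta_n$, takes $\hat\nu_n$ to be the conditional law of

$$(\hat\beta_n^*-\hat\beta_n)/\alpha_n=J_{\bar H_n}(\hat\beta_n,\alpha_n,W_n^*).$$

The *recentered proximal bootstrap* keeps the scale $t_n$ and moves the center. Let

$$a_n=t_n\max\{1,(\log\log n)(\log\log\log n)\}^{1/2}$$

for $n\ge16$, and $a_n=t_n$ otherwise. Let $\pi$ be the probability density proportional to $e^{-\|w\|}$, and put

$$S_n(b)=\int\big[V_{\bar H_n}(b,4a_n,w)-V_{\bar H_n}(b,t_n,w)\big]\pi(w)\,dw .$$

Choose a measurable $\tilde\beta_n$ that minimizes $S_n$ over $\{b\in\mathcal B:\|b-\hat\beta_n\|\le a_n\}$ to within $(1+\log n)^{-2}$. Then $\hat\nu_n$ is the conditional law of $J_{\bar H_n}(\tilde\beta_n,t_n,W_n^*)$.

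The rule selects the plausible parameter value at which the scaling sequence matters least. Bickel and Sakov (2008) use a related stability principle to select a resample size.

*Remark 1:* The search for $\tilde\beta_n$ need not be convex, but it is done only once. Each bootstrap draw still costs one proximal step. For the $\ell_1$ penalty the search can be avoided (Remark 3).

### C. *Assumptions and Results*

Fix $K\ge2$. The upper rates need only two assumptions. The first describes the penalty.

**ASSUMPTION 1:** *$\mathcal B$ is closed and convex with nonempty interior. The function $r$ is $+\infty$ off $\mathcal B$ and agrees on $\mathcal B$ with a convex $K$-Lipschitz function on $\mathbb R^d$.*

The second makes the quadratic and normal approximations uniform. It leaves the penalty at its actual scale $t_n$, so it places no restriction on how close $\beta_0$ is to a kink. Proposition 1 in the Appendix derives it from moment and smoothness conditions.

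**ASSUMPTION 2:** *For all $P\in\mathcal P$, the eigenvalues of $H$ and $\Sigma$ lie in $[2/K,K/2]$. There is a sequence $\varepsilon_n\to0$ with $\sum_n\varepsilon_n/n<\infty$ that, for all $P\in\mathcal P$, bounds each of*

$$\rho^2(\mathcal L_n(P),\mu_{\beta_0,t_n}),\qquad E_P\,\rho^2\big(\mathrm{Law}(W_n^*\mid\text{data}),N(0,\Sigma)\big),\qquad E_P[\|\bar H_n-H\|\wedge1].$$

The lower bounds need a regular parametric family inside the model.

**ASSUMPTION 3:** *$\mathcal P$ contains a family $\{P_b:b\in\mathcal B\}$ with $\beta_0(P_b)=b$ and common $(H,\Sigma)$. For $\|b-c\|\le1$, $P_c\ll P_b$ and $\int(dP_c/dP_b)^2dP_b\le\exp(K\|b-c\|^2)$.*

The last assumption is used only for the exact constant. In it, $\delta(b)$ is a radius within which $r$ is close to a cone at $b$. For the lasso it is the smallest nonzero $|b_j|$, capped at one. The Appendix verifies the assumption for all the penalties listed in the introduction.

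**ASSUMPTION 4:** *There are $M\ge2$ and $\delta:\mathcal B\to(0,1]$ with the following properties for every $b\in\mathcal B$.*

*(i) If $\|h\|\le\delta(b)/M$, then $r(b+h)\le r(b)+r_{b,0}(h)+M\|h\|^2/\delta(b)$.*

*(ii) If $p\in\mathcal B$, $\partial r(p)\subseteq\partial r(b)$ and $0<s<1$, then $\delta((1-s)b+sp)\ge s\delta(p)$.*

*(iii) There are at most $M$ numbers $\sigma_i>0$ such that, with $q(t)=\sum_i\min(\sigma_i/t,t/\sigma_i)$, each $t\in(0,1)$ with $q(t)\le1/M$ has a point $c_t\in\mathcal B$ satisfying*

$$\|c_t-b\|\le Mtq(t),\qquad t/\delta(c_t)\le Mq(t).$$

*These points satisfy $\partial r(c_s)\subseteq\partial r(c_t)$ for $s\le t$.*

Unless stated otherwise, $C$ denotes a constant that depends only on $d$, $K$ and $\sum_n\varepsilon_n/n$, and on $M$ where Assumption 4 is used.

**THEOREM 1:** *Consider the proximal bootstrap with $\alpha_n=\kappa_n/\sqrt n$, where $\kappa_n\ge1$ is nondecreasing.*

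*(i) Under Assumptions 1 and 2,*

$$\sup_{P\in\mathcal P}R_N(P)\le C\Big(1+\log\kappa_N+\sum_{n\le N}\frac1{n\kappa_n^2}\Big).$$

*(ii) Let $X_i\sim N(\beta_0,1)$, $\hat Q_n(\beta)=\frac12(\bar X_n-\beta)^2$ and $r(\beta)=\lambda|\beta|$ with $\lambda>0$. Take $\bar H_n=1$, $W_n^*\sim N(0,1)$ and $\alpha_n\le1$. For constants $c_0,C_0>0$ depending only on $\lambda$,*

$$\sup_{\beta_0\in\mathbb R}R_N\ge c_0\Big(\log\kappa_{\lfloor\sqrt N\rfloor}+\sum_{n\le N}\frac1{n\kappa_n^2}\Big)-C_0 .$$

The worst-case cumulative error is therefore $o(\log N)$ if $\kappa_n\to\infty$ and $\kappa_n=n^{o(1)}$. In the model of part (ii), both conditions are necessary. The best order there is $\log\log N$, and $\kappa_n^2=1+\log n$ attains it.

*Remark 2:* For a fixed tolerance $x\in(0,1/2)$, no horizon is needed. With a suitable constant $\kappa_n^2\asymp1/x$, the proof shows that $\sum_{n\ge1:\,e_n(P)>x}1/n\le Cx^{-1}\log(1/x)$ for every $P\in\mathcal P$.

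The exact constant is the largest squared variation of the pointwise limit laws along a chain of nested subdifferentials:

$$\Gamma(H,\Sigma)=\sup\Big\{\sum_{i=1}^m\rho^2(\mu_{p_{i-1},0},\mu_{p_i,0}):\ m\ge1,\ p_i\in\mathcal B,\ \partial r(p_0)\supseteq\cdots\supseteq\partial r(p_m)\Big\}.$$

It is finite by Lemma 2 below. For the lasso, a chain specifies the order in which groups of zero coefficients become nonzero, and their signs.

**THEOREM 2:** *Let Assumptions 1 and 2 hold.*

*(i) The recentered proximal bootstrap has $e_n(P)\to0$ for every $P\in\mathcal P$, and $\sup_{P\in\mathcal P}R_N(P)\le C\ell_N$ for $N\ge100$.*

*(ii) If Assumption 3 holds and some $\partial r(b)$ has more than one element, then*

$$\liminf_{N\to\infty}\ \ell_N^{-1}\inf_{(\hat\nu_n)}\ \sup_{b\in\mathcal B}R_N(P_b)>0 .$$

*The infimum is over all estimators, including randomized ones and those that know $N$ and the family $\{P_b\}$.*

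*(iii) Under Assumption 4, the recentered proximal bootstrap has $R_N(P)\le\Gamma(H,\Sigma)\ell_N+C\sqrt{\ell_N}$ for all $P\in\mathcal P$ and $N\ge100$. If Assumption 3 also holds, then*

$$\inf_{(\hat\nu_n)}\ \sup_{b\in\mathcal B}R_N(P_b)=\big(\Gamma(H,\Sigma)+o(1)\big)\log\log\log N .$$

*Remark 3:* For $r=\lambda\|\cdot\|_1$, the upper bound in (iii) also holds if $\tilde\beta_n$ is obtained by setting to zero the coordinates with $|\hat\beta_{nj}|\le a_n$. This is the thresholding device of Chatterjee and Lahiri (2011). At the threshold $a_n$, it is thus asymptotically minimax.

The error bounds carry over to coverage. For a unit vector $v$, let $\hat q_p$ be the $p$-quantile of $v'h$ under $\hat\nu_n$. Put $\eta_n=(1+\log n)^{-1/4}$ and

$$I_n=\Big[v'\hat\beta_n-\frac{\hat q_{1-\tau/2}+\eta_n}{\sqrt n},\ v'\hat\beta_n-\frac{\hat q_{\tau/2}-\eta_n}{\sqrt n}\Big].$$

The vanishing margin $\eta_n$ accommodates atoms in the limit law.

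**COROLLARY 1:** *Under Assumptions 1 and 2, the recentered bootstrap and the proximal bootstrap with $\kappa_n^2=1+\log n$ both satisfy*

$$\sup_{P\in\mathcal P}\frac1{\log N}\sum_{n\le N}\frac1n\big(1-\tau-P(v'\beta_0\in I_n)\big)^+\to0 .$$

## III. Conclusion

At any given large sample size, some distribution defeats the bootstrap for the lasso. Under our assumptions, no distribution defeats a properly tuned proximal bootstrap on more than a vanishing logarithmic share of sample sizes, and the bound on that share is uniform. The cumulative error selects a scaling sequence, which pointwise theory does not, and its minimax value can be found exactly for the standard penalties.

These results give no guarantee at a prespecified $n$, and we make no finite-sample claim for the difference between two and three logarithms. Growing dimension and diverging $\lambda_n$ are not covered.

## REFERENCES

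Andrews, Donald W. K., and Gustavo Soares. 2010. "Inference for Parameters Defined by Moment Inequalities Using Generalized Moment Selection." *Econometrica* 78 (1): 119–57.

Bickel, Peter J., and Anat Sakov. 2008. "On the Choice of m in the m out of n Bootstrap and Confidence Bounds for Extrema." *Statistica Sinica* 18 (3): 967–85.

Brown, Lawrence D., and Mark G. Low. 1996. "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation." *Annals of Statistics* 24 (6): 2524–35.

Chatterjee, Arindam, and S. N. Lahiri. 2011. "Bootstrapping Lasso Estimators." *Journal of the American Statistical Association* 106 (494): 608–25.

Cheeger, Jeff, and Aaron Naber. 2013. "Lower Bounds on Ricci Curvature and Quantitative Behavior of Singular Sets." *Inventiones Mathematicae* 191 (2): 321–39.

Das, Debraj, Arindam Chatterjee, and S. N. Lahiri. 2019. "Higher Order Refinements by Bootstrap in Lasso and Other Penalized Regression Methods." arXiv:1909.06649.

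Ewald, Karl, and Ulrike Schneider. 2018. "Uniformly Valid Confidence Sets Based on the Lasso." *Electronic Journal of Statistics* 12 (1): 1358–87.

Hannan, E. J., and B. G. Quinn. 1979. "The Determination of the Order of an Autoregression." *Journal of the Royal Statistical Society, Series B* 41 (2): 190–95.

Hjort, Nils Lid, and David Pollard. 1993. "Asymptotics for Minimisers of Convex Processes." arXiv:1107.3806.

Hoffman, Alan J. 1952. "On Approximate Solutions of Systems of Linear Inequalities." *Journal of Research of the National Bureau of Standards* 49 (4): 263–65.

Hong, Han, and Jessie Li. 2020. "The Numerical Bootstrap." *Annals of Statistics* 48 (1): 397–412.

Leeb, Hannes, and Benedikt M. Pötscher. 2006. "Performance Limits for Estimators of the Risk or Distribution of Shrinkage-Type Estimators, and Some General Lower Risk-Bound Results." *Econometric Theory* 22 (1): 69–97.

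Li, Jessie. 2021. "The Proximal Bootstrap for Finite-Dimensional Regularized Estimators." *AEA Papers and Proceedings* 111: 616–20.

Li, Jessie. 2025. "The Proximal Bootstrap for Constrained Estimators." *Journal of Statistical Planning and Inference* 236: 106245.

Pollard, David. 2002. *A User's Guide to Measure Theoretic Probability.* Cambridge: Cambridge University Press.

Pötscher, Benedikt M., and Hannes Leeb. 2009. "On the Distribution of Penalized Maximum Likelihood Estimators: The LASSO, SCAD, and Thresholding." *Journal of Multivariate Analysis* 100 (9): 2065–82.

Rockafellar, R. Tyrrell. 1970. *Convex Analysis.* Princeton: Princeton University Press.

van der Pas, Stéphanie, and Peter Grünwald. 2018. "Almost the Best of Three Worlds: Risk, Consistency and Optional Stopping for the Switch Criterion in Nested Model Selection." *Statistica Sinica* 28 (1): 229–53.

van Erven, Tim, Peter Grünwald, and Steven de Rooij. 2012. "Catching Up Faster by Switching Sooner." *Journal of the Royal Statistical Society, Series B* 74 (3): 361–417.

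Watson, G. A. 1992. "Characterization of the Subdifferential of Some Matrix Norms." *Linear Algebra and Its Applications* 170: 33–45.

# Appendix

## 1 Examples

### 1.1 Least squares, quantile regression and support vector regression

**PROPOSITION 1:** *Let Assumption 1 hold. Let $\hat Q_n(\beta)=n^{-1}\sum_if(X_i,\beta)$, where $f$ is convex in $\beta\in\mathbb R^d$ with measurable subgradient $g$. Suppose that for every $P\in\mathcal P$:*

- *$Pg(\cdot,\beta_0)=0$, $P\|g(\cdot,\beta_0)\|^4\le K$, and $\Sigma$ is the variance of $g(\cdot,\beta_0)$;*
- *$P\sup_{\|h\|\le x}\|g(\cdot,\beta_0+h)-g(\cdot,\beta_0)\|^2\le Kx$ for $0<x\le1$;*
- *$|P[f(\cdot,\beta_0+h)-f(\cdot,\beta_0)]-\frac12h'Hh|\le K\|h\|^3$ for $\|h\|\le1$;*
- *the eigenvalues of $H$ and $\Sigma$ lie in $[2/K,K/2]$.*

*Use the multinomial bootstrap. With coordinate vectors $u_j$, let $\bar H_n$ have entries*

$$n\big[\hat Q_n(\hat\beta_n+t_nu_j+t_nu_k)-\hat Q_n(\hat\beta_n+t_nu_j)-\hat Q_n(\hat\beta_n+t_nu_k)+\hat Q_n(\hat\beta_n)\big],$$

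*and replace it by $I_d$ if it is not positive definite. If no minimizer exists, let $\hat\beta_n$ be a fixed point of $\mathcal B$. Then Assumption 2 holds with $\varepsilon_n=C(d,K)\,n^{-1/(8d+24)}$.*

For least squares, including trace regression, the first three conditions follow from bounds on $E\|x\|^4$ and $E\|x(y-x'\beta_0)\|^4$. In that case $\bar H_n$ is the sample Gram matrix. For quantile and support vector regression they follow from bounded regressors and a bounded Lipschitz conditional density.

In each case, Assumption 3 holds for $y=x'b+\xi$ with bounded $x$ and an independent normal error $\xi$, located so that the score has mean zero.

### 1.2 Lasso, group lasso and nuclear norm

Each of these penalties is a weighted sum of nuclear norms of disjoint blocks, which are scalars, vectors or matrices. Let $\delta(b)$ be the smallest nonzero singular value over all blocks, capped at one. We check Assumption 4 block by block.

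Let $b=UDY'$ be a compact singular value decomposition. By Watson (1992),

$$\partial\|b\|_*=\{UY'+Z:\ U'Z=0,\ ZY=0,\ \|Z\|_{op}\le1\}.$$

Thus $r_{b,0}(h)=\langle UY',h\rangle+\|h_\perp\|_*$, where $h_\perp=(I-UU')h(I-YY')$.

For (i), put $E_1=hYD^{-1/2}$ and $E_2=(I-YY')h'UD^{-1/2}$. Then

$$b+h=(UD^{1/2}+E_1)(YD^{1/2}+E_2)'-E_1E_2'+h_\perp .$$

Applying $\|AB'\|_*\le\frac12(\|A\|_F^2+\|B\|_F^2)$ to both products gives $\|b+h\|_*\le\|b\|_*+r_{b,0}(h)+2\|h\|_F^2/\delta(b)$.

For (ii), write $p=U_pD_pY_p'$. Since $U_pY_p'\in\partial\|b\|_*$, we have $\langle U_pY_p',b\rangle=\|b\|_*$. Every singular pair $(x,y)$ of $b$ with positive singular value therefore has $x'U_pY_p'y=1$, so $x=U_pz$ and $y=Y_pz$ for some $z$. Hence $b=U_pSY_p'$ with $S$ positive semidefinite. The claim follows from $(1-s)S+sD_p\succeq sD_p$.

For (iii), let the $\sigma_i$ be $1$ and the nonzero singular values of $b$. Obtain $c_t$ by deleting the singular values that are at most $t$. Then $\|c_t-b\|\le tq(t)$ and $t/\delta(c_t)\le q(t)$. Watson's formula gives the nesting.

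### 1.3 Polyhedral penalties and constraints

Let $r(b)=\max_j(g_j'b+\gamma_j)$ on $\mathcal B=\{b:v_k'b\le\zeta_k\text{ for all }k\}$, with finitely many $j$ and $k$. This covers the fused lasso, the sorted $\ell_1$ norm and linear inequality constraints. Call $r(b)-g_j'b-\gamma_j$ and $\zeta_k-v_k'b$ the slacks at $b$. Then $\partial r(b)$ is the convex hull of the $g_j$ with zero slack, plus the cone generated by the $v_k$ with zero slack.

Let $\delta(b)$ be the smallest positive slack, capped at one. For large $M$, (i) holds without the quadratic term, because positive slacks stay positive.

For (ii), a common subgradient of $b$ and $p$ makes $r$, and so every slack, affine on the segment between them. It suffices to show that a zero slack at $p$ is also zero at $b$. For an index $j$, the inclusion $g_j\in\partial r(b)$ gives $r(b)\le g_j'b+\gamma_j$. For an index $k$, the set $\partial r(b)$ contains a ray in direction $v_k$, which gives $v_k'(p-b)\le0$.

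For (iii), let the $\sigma_i$ be $1$ and the positive slacks at $b$. Let $I$ index the slacks that are at most $t$. Each of them is at most $tq(t)\le1/M$. Consider the face of the epigraph of $r$ on which the inequalities in $I$ bind. If it were empty, minimizing the largest of these slacks would be a linear program with positive value. There are finitely many $I$, so for large $M$ the face is nonempty.

By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the largest violation. This gives $c_t$ within $M_0tq(t)$ of $b$ at which the slacks in $I$ vanish, where $M_0$ depends only on $r$. The other slacks are at least $t/q(t)$ at $b$, hence at least $t/(2q(t))$ at $c_t$ when $M$ is large. Since $q(t)\ge t$, we get $t/\delta(c_t)\le2q(t)$. The zero slacks at $c_t$ are exactly $I$, which grows with $t$.

## 2 Proofs

### 2.1 Preliminary lemmas

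**LEMMA 1:** *Let Assumption 1 hold, let $H$ and $\tilde H$ have eigenvalues in $[1/K,K]$, and put $\omega=1+\|w\|$. Let $b,c\in\mathcal B$ and $s,t\ge0$.*

*(a) $\|J\|\le C\omega$, $-C\omega^2\le V\le0$, and $J$ is $K$-Lipschitz in $w$.*

*(b) $\|J_H-J_{\tilde H}\|\le C\omega\|H-\tilde H\|$ and $|V_H-V_{\tilde H}|\le C\omega^2\|H-\tilde H\|$.*

*(c) If $r_{b,s}\le r_{c,t}$, then $\frac12\|J(c,t,w)-J(b,s,w)\|_H^2\le V(c,t,w)-V(b,s,w)$. In particular (1) holds. Also, $V(b,t,w)\downarrow V(b,0,w)$ as $t\downarrow0$.*

*(d) For $t>0$ and $v=(c-b)/t$, $J(c,t,w)=J(b,t,w-Hv)-v$. Identity (2) holds.*

*Proof.* Let $F_{b,t}$ be the objective defining $V(b,t,w)$. Strong convexity gives

$$F_{b,t}(h)\ge V(b,t,w)+\tfrac12\|h-J(b,t,w)\|_H^2 . \tag{3}$$

(a) The set $\partial r(b)$ contains a vector of norm at most $K$. Hence $F_{b,t}(h)\ge-(K+\|w\|)\|h\|+\|h\|^2/(2K)$, while $F_{b,t}(0)=0$. This bounds $J$ and $V$. The Lipschitz property follows from $-w-HJ\in\partial r_{b,t}(J)$ and monotonicity of the subdifferential.

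(b) The same first-order condition gives $J_{\tilde H}(b,t,w)=J_H(b,t,w+(\tilde H-H)J_{\tilde H}(b,t,w))$, so (a) applies. For $V$, evaluate each objective at the minimizer of the other.

(c) We have $V(c,t,w)\ge F_{b,s}(J(c,t,w))$, so (3) gives the inequality. Convexity makes $r_{b,t}$ nondecreasing in $t$, and $r_{b,0}$ is the lower semicontinuous hull of $\inf_{t>0}r_{b,t}$ (Rockafellar 1970, Theorem 23.2). Taking this hull does not change the infimum of the objective, which gives the limit.

(d) Use $r_{c,t}(h)=r_{b,t}(h+v)-r_{b,t}(v)$ and change variables to $h+v$. For (2), put $v=(c-b)/a$, so that $z=Hv/2$. The first claim gives

$$\begin{aligned}
J(c,2a,w)&=J(b,2a,w-z)-v/2,\\
J(c,2a,w+z)&=J(b,2a,w)-v/2,\\
J(c,a,w+z)&=J(b,a,w-z)-v .
\end{aligned}$$

Add the first two equations and subtract the third. ∎

From here through Section 2.5, Assumptions 1 and 2 are in force. Define

$$G_b(t)=\int V_H(b,t,w)\pi(w)\,dw .$$

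By Lemma 1, $G_b$ is nondecreasing, takes values in $[-C,0]$, and is continuous at $0$.

**LEMMA 2:** *We have $\Gamma(H,\Sigma)\le C$, and for $b,c\in\mathcal B$,*

$$\rho^2(\mu_{b,s},\mu_{b,t})\le C[G_b(t)-G_b(s)],\qquad 0\le s\le t, \tag{4}$$

$$\rho(\mu_{b,t},\mu_{c,t})\le C\|b-c\|/t,\qquad t>0 . \tag{5}$$

*If $\|b-c\|\le a$ and $0<t\le a$, then*

$$\rho^2(\mu_{b,t},\mu_{c,t})\le C[G_b(2a)-G_b(t)+G_c(2a)-G_c(t)]. \tag{6}$$

*Under Assumption 4(i),*

$$\rho^2(\mu_{b,0},\mu_{b,t})+G_b(t)-G_b(0)\le Ct/\delta(b). \tag{7}$$

*Proof.* Couple all the laws through the same $W$. For $\|z\|\le K$, the density of $W+z$ is at most $C\pi$. Thus (1) implies (4). In the same way, Lemma 1(c) bounds the $i$th term of a chain by $C[G_{p_{i-1}}(0)-G_{p_i}(0)]$. These bounds telescope, so $\Gamma\le C$. Lemma 1(a) and (d) give (5).

For (6), the shift in (2) has $\|z\|\le K$. By (1),

$$E\|\Delta_b(W-z)\|^2\le C[G_b(2a)-G_b(a)],$$

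and likewise for $\Delta_c(W+z)$. By (2), this bounds $\rho^2(\mu_{b,2a},\mu_{c,2a})$. Now use (4) at each center to pass from scale $2a$ to scale $t$.

For (7), let $h=J(b,0,w)$. If $t\|h\|\le\delta(b)/M$, evaluating $F_{b,t}$ at $h$ gives $V(b,t,w)-V(b,0,w)\le Mt\|h\|^2/\delta(b)$. Otherwise $Mt\|h\|/\delta(b)>1$, and the difference is at most $C\omega^2$. In both cases it is at most $C\omega^3t/\delta(b)$. Integrate and use (4). ∎

**LEMMA 3:** *Let $F$ be nondecreasing, with values in an interval of length $A$. If $t_n\le s_n\le\kappa t_n$ for $n\le N$, then*

$$\sum_{n\le N}\frac{F(s_n)-F(t_n)}n\le A(1+2\log\kappa).$$

*Proof.* Fix a level $y$, and consider the $n\le N$ with $F(t_n)\le y<F(s_n)$. If $k$ is the smallest of them, each of them has $t_k<s_n\le\kappa t_n$, so $k\le n<\kappa^2k$. Their total weight is at most $1+2\log\kappa$. Integrate over $y$. ∎

**LEMMA 4:** *Let $\hat b\in\mathcal B$ depend on the data, and let $\hat\nu$ be the conditional law of $J_{\bar H_n}(\hat b,t,W_n^*)$. Then $E\rho^2(\hat\nu,\mu_{\hat b,t})\le C\varepsilon_n$.*

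*Proof.* The event $\|\bar H_n-H\|>1/K$ has probability at most $K\varepsilon_n$. Off that event, Lemma 1 applies to $\bar H_n$. Couple $W_n^*$ with $W$ conditionally on the data. Parts (a) and (b) give

$$\rho(\hat\nu,\mu_{\hat b,t})\le K\rho\big(\mathrm{Law}(W_n^*\mid\text{data}),N(0,\Sigma)\big)+C\|\bar H_n-H\|.$$

Square and use Assumption 2. ∎

### 2.2 Proof of Theorem 1

(i) Couple $\sqrt n(\hat\beta_n-\beta_0)$ with a draw from $\mu_{\beta_0,t_n}$, whose second moment is at most $C$. This gives

$$E[\|\hat\beta_n-\beta_0\|^2\alpha_n^{-2}\wedge1]\le C(\kappa_n^{-2}+\varepsilon_n).$$

Pass from $\hat\nu_n$ to $\mu_{\hat\beta_n,\alpha_n}$ by Lemma 4, to $\mu_{\beta_0,\alpha_n}$ by (5), to $\mu_{\beta_0,t_n}$ by (4), and to $\mathcal L_n(P)$ by Assumption 2. We obtain

$$e_n(P)\le C\big[G_{\beta_0}(\alpha_n)-G_{\beta_0}(t_n)+\kappa_n^{-2}+\varepsilon_n\big]. \tag{8}$$

Lemma 3 with $\kappa=\kappa_N$ proves (i). For Remark 2, choose $\kappa_n$ constant so that its term in (8) equals $x/2$. Apply Markov's inequality and Lemma 3 to the other terms, and let $N\to\infty$.

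(ii) Let $Z\sim N(0,1)$, and let $\mathrm{soft}$ denote soft thresholding at $\lambda$. Then $\mu_{b,t}$ is the law of $\mathrm{soft}(x+Z)-x$ with $x=b/t$. Put $\psi(x)=E\Phi(\mathrm{soft}(x+Z)-x)$, where $\Phi$ is the standard normal distribution function. The derivative $\psi'(x)=-\Phi'(x)P(|x+Z|<\lambda)$ is continuous and negative. Since $|\Phi(y)-\Phi(y')|\le|y-y'|\wedge1$,

$$e_n\ge E\big[\psi(\sqrt n\beta_0)-\psi(\sqrt n\hat\beta_n/\kappa_n)\big]^2,\qquad\sqrt n\hat\beta_n=\mathrm{soft}(\sqrt n\beta_0+Z).$$

At $\beta_0=0$, the event $\mathrm{soft}(Z)\in[1/2,1]$ shows that $e_n$ is at least a constant times $\kappa_n^{-2}$.

Next take $k=\lfloor\sqrt N\rfloor$ and $\beta_0=k^{-1/2}$. We may assume $\kappa_k\ge4$. For $k\le n\le k\kappa_k^2/16$ we have $n\le N$ and $1\le\sqrt n\beta_0\le\kappa_k/4$. If $|Z|\le1$, then $\sqrt n|\hat\beta_n|/\kappa_n\le1/2$. Hence $e_n\ge P(|Z|\le1)[\psi(1/2)-\psi(1)]^2$ on a set of weight at least $\log(\kappa_k^2/16)$. Average the bounds at the two values of $\beta_0$. ∎

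### 2.3 Proof of the upper bounds in Theorem 2

Put $\varepsilon_n'=\varepsilon_n+(1+\log n)^{-2}$, so that $\sum_n\varepsilon_n'/n\le C$. Let

$$A_n=\{\|\hat\beta_n-\beta_0\|\le a_n/2,\ \|\bar H_n-H\|\le1/K\}.$$

Assumption 2 and Lemma 1(a) give

$$P(A_n^c)\le C\varepsilon_n+P\big(C(1+\|W\|)>\sqrt na_n/2-1\big)\le C\varepsilon_n',$$

because $na_n^2/\log\log n\to\infty$.

On $A_n$, Lemma 1(b) shows that $S_n(b)$ is within $C\|\bar H_n-H\|$ of $G_b(4a_n)-G_b(t_n)$, uniformly in $b$. Let $c\in\mathcal B$ be any nonrandom point with $\|c-\beta_0\|\le a_n/2$. On $A_n$ it is feasible in the definition of $\tilde\beta_n$. Hence $S_n(\tilde\beta_n)\le S_n(c)+(1+\log n)^{-2}$ and $\|\tilde\beta_n-c\|\le2a_n$. Inequality (6) with $a=2a_n$, together with Lemma 4, yields

$$E\rho^2(\hat\nu_n,\mu_{c,t_n})\le C[G_c(4a_n)-G_c(t_n)+\varepsilon_n']. \tag{9}$$

*Part (i).* Take $c=\beta_0$ to get $e_n(P)\le C[G_{\beta_0}(4a_n)-G_{\beta_0}(t_n)+\varepsilon_n']$. This tends to zero, since $G_{\beta_0}$ is continuous at $0$. Lemma 3 with $\kappa=4\sqrt Na_N$ gives $R_N(P)\le C\ell_N$.

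*Part (iii).* Take $q$ and $c_t$ from Assumption 4(iii) at $b=\beta_0$, and put $q_n=q(t_n)+q(a_n)$. The sequence $n^{1/4}a_n$ is eventually decreasing. So $\min(\sigma/a_n,a_n/\sigma)$ decays geometrically in $\log n$ on both sides of the index where $a_n$ crosses $\sigma$. The same holds for $t_n$. Therefore $\sum_nq_n/n\le C$, whatever the $\sigma_i$ are.

Call $n$ good if $a_n<1$ and $q_n\le1/(2M)$. The other sample sizes have total weight at most $C$. For good $n$, we have $\|c_{a_n}-\beta_0\|\le a_n/2$. Hence (9) and (7) give

$$E\rho^2(\hat\nu_n,\mu_{c_{a_n},0})\le C(q_n+\varepsilon_n'). \tag{10}$$

Assumption 2, (5) and (7) give $\rho^2(\mathcal L_n(P),\mu_{c_{t_n},0})\le C(q_n+\varepsilon_n)$. By Minkowski's inequality,

$$R_N(P)^{1/2}\le C+\Big(\sum_{\text{good }n\le N}\frac1n\,\rho^2(\mu_{c_{a_n},0},\mu_{c_{t_n},0})\Big)^{1/2}.$$

Let $F(t)$ be the supremum of $\sum_i\rho^2(\mu_{c_{s_{i-1}},0},\mu_{c_{s_i},0})$ over scales $t\ge s_0\ge\cdots\ge s_m$ at which $c_s$ is defined, or zero if there are none. It is nondecreasing, and the nesting of subdifferentials gives $0\le F\le\Gamma$. Placing $a_n,t_n$ in front of any sequence of scales at most $t_n$ shows that

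$$\rho^2(\mu_{c_{a_n},0},\mu_{c_{t_n},0})\le F(a_n)-F(t_n).$$

By Lemma 3, the sum over good $n$ is at most $\Gamma(1+\log(Na_N^2))$. For large $N$ this equals $\Gamma(1+\ell_N+\log\ell_N)$, which proves the bound.

*Remark 3.* For good $n$, each $|\beta_{0j}|$ is either at most $a_n/4$ or at least $a_n/q_n\ge4a_n$. On $A_n$, the thresholded estimator therefore has the signs of $c_{a_n}$, and so the same subdifferential. It also has $a_n/\delta(\tilde\beta_n)\le2q_n$. Now (7) and Lemma 4 give (10), and the rest is unchanged. ∎

### 2.4 Proof of the lower bounds in Theorem 2

An estimator with small cumulative error at $b$ must be extremely accurate on some block of sample sizes. On that block it cannot react to a nearby parameter. To make this precise, put

$$T=\lfloor(\log\log N)/\ell_N\rfloor,\qquad\mathcal N_k=\{n:k\ell_N\le n<kT\}.$$

Then $\sum_{n\in\mathcal N_k}1/n=(1+o(1))\ell_N$, uniformly in $k\ge1$.

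**LEMMA 5:** *Let Assumption 3 hold. Fix $A,D>0$ and $0<\theta<\theta'<1$, and suppose that $\sup_bR_N(P_b)\le A\ell_N$. For large $N$ and every $b\in\mathcal B$, there is an integer $k$ with $[k,kT)\subseteq[N^\theta,N^{\theta'}]$ such that every $c\in\mathcal B$ with $\|c-b\|\le D/\sqrt k$ satisfies*

$$\sum_{n\in\mathcal N_k}\frac{e_n(P_c)}n\ge\sum_{n\in\mathcal N_k}\frac{\rho^2(\mu_{b,t_n},\mu_{c,t_n})}n-o(\ell_N).$$

*The remainder is uniform in $b$, $c$ and the estimators.*

*Proof.* The number of disjoint blocks $[k,kT)$ that fit in $[N^\theta,N^{\theta'}]$ is of order $\log N/\log T$. For large $N$, one of them therefore has

$$\sum_{k\le n<kT}e_n(P_b)/n\le(\log N)^{-1/2}.$$

For $n<kT$, the likelihood ratio of $P_c^n$ to $P_b^n$ has second moment at most $e^{KD^2T}=(\log N)^{o(1)}$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_{k\le n<kT}\frac{E_{P_c}\rho(\hat\nu_n,\mathcal L_n(P_b))}n\le e^{KD^2T/2}(1+\log T)^{1/2}(\log N)^{-1/4}\to0 .$$

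The triangle inequality, Assumption 2 and $\rho\le1$ give

$$\rho^2(\hat\nu_n,\mathcal L_n(P_c))\ge\rho^2(\mu_{b,t_n},\mu_{c,t_n})-2\rho(\hat\nu_n,\mathcal L_n(P_b))-4\sqrt{\varepsilon_n}.$$

Take expectations under $P_c$, sum over $\mathcal N_k$, and use $\varepsilon_n\to0$. ∎

In both lower bounds we may restrict attention to estimators with $\sup_bR_N(P_b)\le(\Gamma+1)\ell_N$, so Lemma 5 applies.

*Part (ii).* Fix $b$ with $\partial r(b)$ not a singleton. On the open cone generated by $\mathrm{int}\,\mathcal B-b$, the convex function $r_{b,0}$ is finite and is the pointwise limit of $r_{b,s}$ as $s\downarrow0$. Choose a point $u$ of this cone at which $r_{b,0}$ is differentiable, with gradient $g$. Then $g$ is the unique maximizer of $u'z$ over $z\in\partial r(b)$.

Take $k$ from Lemma 5 with $(\theta,\theta')=(1/3,2/3)$ and $D=\|u\|$. Put $s=k^{-1/2}$ and $c=b+su$, which lies in $\mathcal B$ for large $N$. Along any sequence $n\in\mathcal N_k$ with $N\to\infty$, we have $x=t_n/s\to0$ and

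$$r_{c,t_n}(h)=\frac{r_{b,s}(u+xh)-r_{b,s}(u)}x .$$

For small fixed $\eta>0$, this eventually lies between the difference quotients with steps $-\eta$ and $\eta$. Letting $N\to\infty$ and then $\eta\to0$ shows that $r_{c,t_n}(h)\to g'h$ for every $h$. By convexity the minimizers converge, so $J(c,t_n,w)\to-H^{-1}(w+g)$.

Hence $\mu_{c,t_n}$ converges to the law $\nu$ of $-H^{-1}(W+g)$, while $\mu_{b,t_n}\to\mu_{b,0}$ by (4). Lemma 5 gives

$$R_N(P_c)\ge\big(\rho^2(\mu_{b,0},\nu)-o(1)\big)\ell_N .$$

It remains to show that $\mu_{b,0}\ne\nu$. The vector $Z(w)=-w-HJ(b,0,w)$ is a subgradient of the support function $r_{b,0}$, so it lies in $\partial r(b)$. If the two laws were equal, then $EZ(W)=g$. Since $g$ is the unique maximizer of $u'z$, this forces $Z(W)=g$ almost surely, and so $Z\equiv g$ by continuity. But every $z\in\partial r(b)$ has $J(b,0,-z)=0$, and hence $Z(-z)=z$. This contradicts the choice of $b$.

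*Part (iii).* Fix a chain $p_0,\dots,p_m$, and let $D$ exceed $m$ times its diameter. We construct a single parameter at which every link of the chain contributes to the error.

Put $b_0=p_0$ and $s_0=1$. Given $b_{i-1}$, take $k_i$ from Lemma 5 applied at $b_{i-1}$, with $\theta=(2i-1)/(2m+1)$ and $\theta'=2i/(2m+1)$. Set

$$s_i=k_i^{-1/2},\qquad b_i=(1-s_i)b_{i-1}+s_ip_i .$$

By induction, $\partial r(b_i)=\partial r(p_i)$. Indeed, for $g\in\partial r(p_i)\subseteq\partial r(b_{i-1})$, both endpoints minimize $r(\beta)-g'\beta$. So $b_i$ does too, and $r$ is affine on the segment. Conversely, if $b_i$ minimizes $r(\beta)-g'\beta$, then this function is affine on the segment with an interior minimum, so $p_i$ also minimizes it. Consequently $\mu_{b_i,0}=\mu_{p_i,0}$, and Assumption 4(ii) gives $\delta(b_i)\ge s_i\delta(p_i)$.

Let $c=b_m$. Then $\|c-b_{i-1}\|\le D/\sqrt{k_i}$ for every $i$, so Lemma 5 applies to $c$ on each of the disjoint sets $\mathcal N_{k_i}$. Uniformly over $n\in\mathcal N_{k_i}$,

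$$\frac{t_n}{\delta(b_{i-1})}\le\frac{s_i}{s_{i-1}\delta(p_{i-1})}\to0,\qquad\frac{t_n}{\delta(b_i)}\le\frac{\ell_N^{-1/2}}{\delta(p_i)}\to0 .$$

Moreover, $\|c-b_i\|/t_n$ is zero for $i=m$, and is at most $D(k_iT/k_{i+1})^{1/2}\to0$ for $i<m$. By (5) and (7), $\mu_{b_{i-1},t_n}\to\mu_{p_{i-1},0}$ and $\mu_{c,t_n}\to\mu_{p_i,0}$ uniformly over $\mathcal N_{k_i}$. Adding the $m$ contributions gives

$$R_N(P_c)\ge\Big(\sum_{i=1}^m\rho^2(\mu_{p_{i-1},0},\mu_{p_i,0})-o(1)\Big)\ell_N .$$

Divide by $\ell_N$, let $N\to\infty$, and take the supremum over chains. ∎

### 2.5 Proof of Corollary 1

Put $\zeta=e_n(P)^{1/2}/\eta_n$. With probability at least $1-\zeta$, we have $\rho^2(\hat\nu_n,\mathcal L_n(P))\le\zeta\eta_n^2$. On that event the two laws can be coupled to within $\eta_n$, except with probability $\zeta$. So $\hat q_{1-\tau/2}+\eta_n$ is at least the nonrandom $(1-\tau/2-\zeta)$-quantile of $\sqrt n\,v'(\hat\beta_n-\beta_0)$. The lower tail is symmetric. Hence $P(v'\beta_0\in I_n)\ge1-\tau-3\zeta$.

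By the Cauchy–Schwarz inequality, the average in the corollary is at most $C\,R_N(P)^{1/2}(\log N)^{-1/4}$. This tends to zero uniformly by Theorems 1 and 2. ∎

### 2.6 Proof of Proposition 1

Put $\Lambda=n^{1/(8d+24)}$. Constants here depend only on $d$ and $K$, and we may take $n$ large. Let $W_n=t_n\sum_ig(X_i,\beta_0)$ and

$$D_n(h)=n[\hat Q_n(\beta_0+t_nh)-\hat Q_n(\beta_0)]-W_n'h .$$

*Quadratic approximation.* The function $D_n$ is convex, and its $i$th summand lies between $0$ and $t_n\|h\|\,\|g(X_i,\beta_0+t_nh)-g(X_i,\beta_0)\|$. For $\|h\|\le3\Lambda$, the remainder $B_n(h)=D_n(h)-\frac12h'Hh$ therefore has variance and absolute mean at most $K\|h\|^3t_n$. By Markov's inequality, with probability at least $1-C/\Lambda$,

$$\int_{\|h\|\le3\Lambda}B_n(h)^2\,dh\le\Lambda^{d+7}t_n=\Lambda^{-3d-5}.$$

On this event, Jensen's inequality on balls of radius $\Lambda$ gives $0\le D_n\le C\Lambda^2$ for $\|h\|\le2\Lambda$. By convexity of $D_n$, $B_n$ is then $C\Lambda$-Lipschitz on $\|h\|\le\Lambda$. If $|B_n|$ exceeded $\Lambda^{-2}$ anywhere in that ball, the integral would be at least $\Lambda^{-3d-4}/C$. Hence $\sup_{\|h\|\le\Lambda}|B_n(h)|\le\Lambda^{-2}$.

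*Estimator and Hessian.* We use the convexity argument of Hjort and Pollard (1993). With probability at least $1-C/\Lambda$, the point $h_n=J_H(\beta_0,t_n,W_n)$ also has $\|h_n\|\le\Lambda-3$. By (3), the convex objective $D_n(h)+W_n'h+r_{\beta_0,t_n}(h)$ is strictly larger on the sphere $\|h-h_n\|=3\sqrt K/\Lambda$ than at $h_n$. So a minimizer exists, and

$$\|\sqrt n(\hat\beta_n-\beta_0)-h_n\|\le3\sqrt K/\Lambda .$$

The entries of $\bar H_n$ are second differences of $D_n$ inside $\|h\|\le\Lambda$, so $\|\bar H_n-H\|\le C\Lambda^{-2}$. This gives the third bound in Assumption 2.

*Normal approximation.* We use Yurinskii's coupling (Pollard 2002, Chapter 10). It states that a sum of independent centered vectors $\xi_i\in\mathbb R^d$ can be coupled with a centered normal vector of the same variance so that their distance exceeds $3x$ with probability at most $Cy(1+|\log y|)$, where $y=x^{-3}\sum_iE\|\xi_i\|^3$. Taking $x=1/\Lambda$ gives $\rho^2(\mathrm{Law}(W_n),N(0,\Sigma))\le C/\Lambda$. Since $J$ is $K$-Lipschitz in $w$, the first bound in Assumption 2 follows.

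*Bootstrap score.* On the event $\sqrt n\|\hat\beta_n-\beta_0\|\le\Lambda$, replace $\hat\beta_n$ by $\beta_0$ in $W_n^*$. The conditional mean square of the change is at most

$$n^{-1}\sum_i\sup_{\|h\|\le\Lambda t_n}\|g(X_i,\beta_0+h)-g(X_i,\beta_0)\|^2,$$

whose expectation is at most $K\Lambda t_n$.

With probability at least $1-C/\Lambda$, the sample mean of $\|g(X_i,\beta_0)\|^3$ is at most $\Lambda$. Yurinskii's coupling, applied conditionally, then puts the resampled score at $\beta_0$ within squared distance $C/\Lambda$ of $N(0,\hat\Sigma)$, where $\hat\Sigma$ is the sample variance of $g(X_i,\beta_0)$. Finally,

$$E\rho^2(N(0,\hat\Sigma),N(0,\Sigma))\le d\,E\|\hat\Sigma-\Sigma\|\le Ct_n .$$

This gives the second bound in Assumption 2. ∎
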